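# Learning Tuple Probabilities: A Complexity Classification of All Lineage Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the probabilities in a tuple-independent probabilistic database from labeled lineage formulas inverts confidence computation. Dylla and Theobald proved this problem NP-hard and asked for its tractable subclasses. We classify all subclasses that arise from restricting the shape of the labeled formulas. Fix any set of Boolean templates, which may be applied to arbitrary distinct tuples, known or unknown, of prescribed relations. For the upper bounds, assume that marginals are computable in polynomial time, as they are for every finite set.

Then deciding whether all labels can be met is in P, or equivalent to comparing products of integer powers, or NP-complete, or hard for the existential theory of the reals. Explicit polynomial identities determine which case applies. In the first two cases, consistent labels can be fitted within $\varepsilon$ in time polynomial in the input and $\log(1/\varepsilon)$. In the last two, reaching some constant mean squared error is NP-hard even for consistent labels. In the last case, every finite simplicial complex is homeomorphic to a solution set. We also characterize when instances with an interior solution have no spurious interior stationary points, and we extend the classification to arbitrary queries when tuples may share parameters.

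## 1. Introduction

A probabilistic database (PDB) turns probabilities of base tuples into probabilities of query answers [19]. The cost of this step is well understood: every union of conjunctive queries is either computable in polynomial time or #P-hard [5]. In applications, however, evidence often concerns the answers. A user can judge an extracted fact more easily than the reliability of the pattern that produced it.

Dylla and Theobald [7] formalized the resulting inverse problem, proved it NP-hard, and attacked it by gradient descent. They left open which subclasses are tractable.

**Problem Setting.** We are given lineage formulas, each labeled with a target probability, and we seek tuple probabilities that meet all targets. Following Schaefer's approach to satisfiability [18], we restrict the Boolean functions that may be labeled and let the formulas overlap arbitrarily. As in [7], any tuple may have a known probability. We also distinguish relations, since the complexity depends on which relation supplies which argument.

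**Related Techniques.** If all but two tuples of a formula are fixed, its label generically relates the remaining two by a Möbius transformation. We study the group these transformations generate. If it preserves a set of one or two points, the labels become linear equations after a change of coordinates, up to signs and zeros. Otherwise, any template with three learnable arguments lets us express an *unknown* Möbius transformation, and with it exact addition and multiplication.

**Example 1.** We adapt the extraction scenario of [7]:
$$\mathit{Fact}(F)\leftarrow \mathit{Extraction}(F,\mathit{Pid},\mathit{Did})\land \mathit{Pattern}(\mathit{Pid})\land \mathit{Domain}(\mathit{Did}).$$
Let *Extraction* be deterministic. If all domains are certain, every lineage is a disjunction of pattern tuples, and consistent labels can be fitted efficiently to any precision.

Now let the domains be unknown as well. A fact found by two patterns in one domain has lineage $(x_1\lor x_2)\land y$. This formula is monotone and read-once. Yet learning from such formulas is as hard as solving arbitrary polynomial equations over the reals. ⋄

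**Contributions.**

- We classify exact and approximate learning for every set of templates (Theorem 1). The upper bounds assume polynomial-time marginals and are proved in Section 5.
- In Section 6, we show that templates outside three explicit families produce, up to homeomorphism, every compact set given by weak rational polynomial inequalities (Theorem 2).
- In Section 7.1, we determine when the mean squared error has no spurious stationary points in the open cube, for instances solvable in that cube (Theorem 3).
- In Sections 7.2 and 7.3, we transfer the classification to a class of programs that includes Example 1, and to all queries when parameters may be shared. For unions of conjunctive queries, the applicable case is decidable.

## 2. Related Work

**Learning in Probabilistic Databases.** Gutmann et al. [11] and Dylla and Theobald [7] minimize squared error by gradient methods. The hardness proof in [7] uses negation and forces all probabilities to be Boolean. Satisfiability in probability logics that express independence is known to be $\exists\mathbb R$-complete [12]. None of these works classifies restricted formulas.

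**Constraint Satisfaction.** The dichotomies of Schaefer [18] and of Thapper and Živný [20] concern finite domains. Over the reals, Bodirsky, Jonsson and von Oertzen [3] study extensions of linear programming. Closest to our hardness result, Miltzow and Schmiermann [15] prove $\exists\mathbb R$-completeness for addition together with any well-behaved curved equation. They note that logarithms linearize multiplication, and they ask about constraints without addition. In our setting addition is not given, and constructing it is the main step.

**Lineage & Polynomials.** Universality of solution sets goes back to Mnëv [16], who used von Staudt's projective arithmetic. Datta [6] proved it for the multilinear systems of Nash equilibria.

The principle that a structure is degenerate, resembles a group, or contains a field is familiar from model theory [17]. A related alternative for polynomials is due to Elekes and Rónyai [8]. We borrow this principle but need a direct construction, because labels provide only conjunctions of equations over $[0,1]$.

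Our algorithms adapt known ideas: propagation of $2\times2$ matrices as in quantum 2-SAT [4], separation of signs and magnitudes as in rank-one completion [13], and the rounding method of Frank and Tardos [10].

## 3. Probabilistic Databases

**Marginal Probabilities.** A tuple-independent PDB $(\mathcal T,p)$ contains each tuple $t\in\mathcal T$ independently with probability $p(t)$. The probability $P(\phi)$ of a Boolean formula $\phi$ is a multilinear polynomial in the values $p(t)$, and it agrees with $\phi$ at Boolean points. A multilinear polynomial that vanishes at all Boolean points is zero.

**Templates.** We fix finitely many learnable relations, called *types*. A *template* is a Boolean function that depends on all of its arguments. Each argument is either *learnable*, and then has a type, or *fixed*. The *width* of a template is its number of learnable arguments. We write its probability polynomial as $f(x;\kappa)$, with learnable arguments $x$ and fixed arguments $\kappa$.

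A set $\Gamma$ of templates may be infinite. **All upper bounds assume that the marginals of the labeled formulas are computable in polynomial time for rational tuple probabilities.** Every lower bound uses only finitely many templates.

**Connectedness.** Join two types of $\Gamma$ if they occur in a common template. A learning instance splits into independent instances along the components of this graph, and labels of width zero can be checked directly. It therefore suffices to classify *connected* sets $\Gamma$.

**Complexity.** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the solvability of polynomial systems over the reals. We use two known hardness results.

- It is $\exists\mathbb R$-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^n$ [1].
- A 1-in-3 clause requires exactly one of three distinct variables to be true. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable sets of such clauses from sets in which every assignment violates a $\gamma_0$ fraction. This is the PCP theorem [2] combined with the usual constant-size reduction from 3SAT [18].

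Finally, POW is the problem of deciding whether $\prod_i a_i^{b_i}\ge1$, for positive integers $a_i$ and integers $b_i$ written in binary. Etessami, Stewart and Yannakakis [9] show that POW is in P if the Lang–Waldschmidt conjecture holds. None of our results assumes this conjecture.

## 4. Learning Problem

**Definition 1.** An instance of $\mathrm{Learn}(\Gamma)$ consists of tuples $\mathcal T$, a subset $\mathcal T_l$ of unknown tuples, rational probabilities for the other tuples, and a multiset $\mathcal L$ of labels $(\phi_i,l_i)$ with rational $l_i\in[0,1]$. Each $\phi_i$ applies a template of $\Gamma$ to distinct tuples. A learnable argument receives a known or unknown tuple of its type. A fixed argument receives a known tuple.

A *solution* is a point of $[0,1]^{\mathcal T_l}$ with $P(\phi_i)=l_i$ for all $i$. The problem is to decide whether the instance is *consistent*, that is, has a solution.

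By *$\varepsilon$-learning* we mean returning probabilities with $|P(\phi_i)-l_i|\le\varepsilon$ for all $i$, or correctly reporting inconsistency. The mean squared error is $\mathit{MSE}=\frac1{|\mathcal L|}\sum_i(P(\phi_i)-l_i)^2$.

**Definition 2.** A set $\Gamma$ is

1. *binary* if every template has width at most two;
2. *monomial* if every type $\tau$ has a real *center* $z_\tau$ such that every template has the form
$$f=\beta(\kappa)+\alpha(\kappa)\prod_i\bigl(x_i-z_{\tau(i)}\bigr),$$
where the product runs over all its learnable arguments and $\tau(i)$ is the type of $x_i$;
3. *linear* if some types (possibly none) can be declared *gates* and given centers $z_\tau$ such that every template has one of the forms
$$f=L(x;\kappa)\qquad\text{or}\qquad f=\beta(\kappa)+(u-z_\tau)\,L(x;\kappa).$$
Here $L$ is affine in $x$, no argument in $x$ has a gate type, and $u$ has gate type $\tau$.

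**Theorem 1.** *Every connected set $\Gamma$ falls into exactly one of the following cases. The upper bounds assume polynomial-time marginals.*

1. *$\Gamma$ is binary, or it is linear with no gate of center $1/2$. Then $\mathrm{Learn}(\Gamma)$ is in P.*
2. *$\Gamma$ is monomial and not binary. Then $\mathrm{Learn}(\Gamma)$ is equivalent to POW under polynomial-time Turing reductions.*
3. *$\Gamma$ is linear with a gate of center $1/2$, and not binary. Then $\mathrm{Learn}(\Gamma)$ is NP-complete.*
4. *$\Gamma$ is neither binary, monomial nor linear. Then $\mathrm{Learn}(\Gamma)$ is $\exists\mathbb R$-hard, and it is $\exists\mathbb R$-complete if $\Gamma$ is finite.*

*In Cases 1 and 2, $\varepsilon$-learning takes time polynomial in the input size and $\log(1/\varepsilon)$. In Cases 3 and 4, there is a $\gamma>0$ for which it is NP-hard to distinguish consistent instances from instances with $\mathit{MSE}\ge\gamma$ everywhere.*

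The proof is completed at the end of Section 6.

**Example 2.** Let the $x_i$ have one type, let $y$ have another, and let $k$ be fixed. Write $s$ for $(k\land x_1)\lor(\neg k\land x_2)$.

| Templates | Family | Exact learning |
|---|---|---|
| all functions of two arguments | binary | P |
| $y\land s$ | linear, gate center $0$ | P |
| all disjunctions $x_1\lor\dots\lor x_n$ | monomial | POW |
| all parities $x_1\oplus\dots\oplus x_n$ | monomial | POW |
| $x_1\land x_2\land\neg y$ | monomial | POW |
| $y\oplus s$ | linear, gate center $1/2$ | NP-complete |
| $x_1\land x_2\land\neg x_3$ | none | $\exists\mathbb R$-complete |
| $(x_1\lor x_2)\land y$ | none | $\exists\mathbb R$-complete |
| $(k\land x_1)\lor x_2\lor x_3$ | none | $\exists\mathbb R$-complete |

Lemma 1 below makes these entries easy to check. ⋄

**Links.** A *link* from type $\sigma$ to type $\tau$ is a template together with an ordered pair of distinct learnable arguments $x,y$ of these types. Let $c$ collect all its other arguments, and write
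$$f=Axy+Bx+Cy+D,$$
where $A,B,C,D$ are polynomials in $c$. For real $c$ and $l$ with $A(D-l)\ne BC$, the equation $f=l$ is equivalent to
$$y=g(x)=\frac{l-D-Bx}{Ax+C}.\tag{1}$$
We call the Möbius transformation $g\in\mathrm{PGL}_2(\mathbb R)$ the *map* of the link with *parameters* $(c,l)$. The reversed link yields $g^{-1}$.

A link is *flat* if $A\equiv0$. Then $B$ and $C$ are nonzero polynomials, because the template depends on $x$ and $y$.

Otherwise the link is *curved*, and $A\ne0$ at some Boolean $c$. There the template restricts to a Boolean function that depends on both $x$ and $y$. Up to negation, this is a conjunction of two literals or $x\oplus y$. Hence, at this $c$,
$$f=\beta+\alpha(x-z)(y-z'),\quad\alpha\neq0,\quad\text{with } z,z'\in\{0,1\}\text{ or }z=z'=\tfrac12.\tag{2}$$
A *parity link* is one for which $z=z'=1/2$ occurs at some Boolean $c$. For $z=0,1,\frac12$, the *normalized coordinate* of $x$ is $\xi=x,\ 1-x,\ 2x-1$, respectively.

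**Lemma 1.** *A set $\Gamma$ is monomial with centers $z_\sigma$ if and only if $Az_\sigma+C\equiv0$ for every link, where $\sigma$ is its source. It is linear with given gates and centers if and only if every link*

- *has at most one gate end,*
- *is flat if it has none, and*
- *satisfies $Az_\sigma+C\equiv0$ if its source $\sigma$ is a gate.*

*Proof.* The polynomial $Az_\sigma+C$ is $\partial f/\partial y$ at $x=z_\sigma$, so the conditions are necessary.

For sufficiency in the monomial case, expand $f$ in the variables $x_i-z_{\tau(i)}$. The condition says that a term containing one of them contains all others. In the linear case, flatness makes $f$ jointly affine in its non-gate learnable arguments. The last condition makes $f$ independent of them when the gate is at its center. ∎

A link with $Az_\sigma+C\equiv0$ is curved, and (2) then determines $z_\sigma\in\{0,\frac12,1\}$. In particular, monomial sets have no flat links. In a linear set, flat links have no gate end and curved links have exactly one. A linear template of width at least three has a flat link, from which connectedness determines all gates. Thus the four cases of Theorem 1 are disjoint.

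**Definition 3.** A *marking* assigns to every type $\tau$ a set $\Omega_\tau$ of one or two points of $\mathbb C\cup\{\infty\}$, such that $g(\Omega_\sigma)=\Omega_\tau$ for every map $g$ of every link from $\sigma$ to $\tau$.

**Lemma 2.** *A connected set with a marking is monomial or linear.*

*Proof.* Without links, the set is linear. Otherwise every type is the source of a link, and all $\Omega_\tau$ have the same size.

Take a link from $\sigma$. Fix $c$ with $A\ne0$ if the link is curved, and with $BC\ne0$ if it is flat. By (1), a finite point $x$ with $Ax+C\ne0$ has infinitely many images as $l$ varies, so it is not marked. For a flat link, both ends are therefore marked by $\{\infty\}$. For a curved link, $\Omega_\sigma\subseteq\{\infty,-C/A\}$. Its maps send $\infty$ to a finite point and $-C/A$ to $\infty$.

Suppose the marked sets have two points. Then all links are curved and $\Omega_\sigma=\{\infty,z_\sigma\}$ with $z_\sigma$ real. We have $Az_\sigma+C=0$ whenever $A\neq0$, hence identically. By Lemma 1, the set is monomial.

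Suppose they have one point. Declare $\sigma$ a gate if its point is finite, and take that point as its center. Flat links then have no gate end and curved links have exactly one. The identity $Az_\sigma+C\equiv0$ at a gate follows as before. By Lemma 1, the set is linear. ∎

## 5. Solving the Learning Problem

We first substitute the known probabilities and recover each label's polynomial by computing marginals. In the binary and linear cases it has degree at most two, so its values at Boolean points with at most two ones determine it. In the monomial case, changing one coordinate of $(\frac13,\dots,\frac13)$ at a time reveals its variables and coefficients. Both tests report only true dependencies. Running both therefore also handles formulas that mention redundant tuples.

**Lemma 3.** *For binary $\Gamma$, consistency can be decided, and a solution found, in polynomial time.*

*Proof.* Each label is an equation $Axy+Bx+Cy+D=0$. If $AD\ne BC$, it relates $x$ and $y$ by a Möbius transformation, and we join them by an edge.

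Choose a spanning tree and a root $r$ in each component. Every variable of the component becomes a Möbius function of $r$ with coefficients of polynomial length. Let $Z_r$ be the set of root values for which all these variables lie in $[0,1]$ and all edges hold. It is described by univariate conditions of degree at most two, so we can compute it. Reject if it is empty.

If $AD=BC$, the polynomial is a product of an affine function of $x$ and an affine function of $y$. Unless the label is trivially true, it says "$x=a$ or $y=b$" for rational $a,b$, where alternatives may be missing. Translate each alternative into a statement "$r=a'$" about a root, and discard it if $a'\notin Z_r$.

Treat the remaining statements as propositional variables, and add clauses that forbid two values for one root. This is a 2-SAT instance, and every solution satisfies it. Conversely, given a satisfying assignment, give each root its selected value, or any point of $Z_r$ if none is selected. This meets all labels. The values can be chosen rational or quadratic irrational. ∎

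**Lemma 4.** *For linear, non-binary, connected $\Gamma$, the problem is in NP. If no gate has center $1/2$, consistency can be decided, and a solution found, in polynomial time.*

*Proof.* Each label reads $L(x)=k$ or $(u-z)L(x)=k$. If an unknown gate tuple $u$ occurs only with $k=0$, setting $u=z$ satisfies all its labels.

Otherwise $u\ne z$ in every solution. Substituting $w=1/(u-z)$ turns its labels into linear equations $L(x)=kw$. The condition $u\in[0,1]$ becomes $w\ge1$ for $z=0$, $w\le-1$ for $z=1$, and $|w|\ge2$ for $z=1/2$. After guessing the signs of the variables of the last kind, we have a linear program. ∎

In Lemmas 3 and 4, rounding a solution achieves $\varepsilon$-learning, because $P(\phi)$ is 1-Lipschitz in each coordinate.

**Addition from Three Labels.** The following construction is used twice. Suppose a label on three arguments enforces $d_1(x_1)+d_2(x_2)+d_3(x_3)=0$, and rational probabilities $o_i$ satisfy $d_i(o_i)=0$. Apply the label to $(x,y,w)$, $(x',y,o_3)$ and $(x'',o_2,w)$, with fresh $y,w$. This enforces
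$$d_1(x)=d_1(x')+d_1(x'').\tag{3}$$
The tuples $x'$ and $x''$ may coincide.

**Lemma 5.** *For monomial, non-binary, connected $\Gamma$, the problem is polynomial-time Turing equivalent to POW. Moreover, $\varepsilon$-learning takes time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Check constant labels directly. In normalized coordinates, every other label reads $\prod_{t\in S_i}\xi_t=k_i$. Reject if some $|k_i|>1$.

Tuples that occur in a label with $k_i\ne0$ must have $\xi_t\ne0$. Set $\xi_t=0$ for all other tuples, and reject if a label with $k_i=0$ contains none of them. The signs of the remaining $\xi_t$ obey a linear system over $\mathrm{GF}(2)$, in which centers $0$ and $1$ force a positive sign. Independently, their magnitudes obey
$$Ms=b,\qquad s\ge0,\tag{4}$$
where $s_t=-\log|\xi_t|$, $b_i=-\log|k_i|$, and $M$ is the incidence matrix.

*Approximation.* Compute a rational $\tilde b$ within $\varepsilon/4$ of $b$, and solve the linear program $\|Ms-\tilde b\|_\infty\le\varepsilon/4$, $s\ge0$. If it is infeasible, so is (4). Otherwise all labels are met within $\varepsilon/2$. Indeed, $e^{-s}$ is 1-Lipschitz for $s\ge0$, and the coefficient of $\prod\xi_t$ in a probability has absolute value at most one. It remains to round.

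*Reduction to POW.* By Cramer's rule, the cone $\{Ms:s\ge0\}$ is described by inequalities $y\cdot b\ge0$ with integer vectors $y$ of norm $\|y\|_1\le N$, where $\log N$ is polynomial. Following Frank and Tardos [10], we replace $b\in\mathbb R^m$ by an integer vector that gives all such products the same signs. A POW oracle decides the sign of any integer combination of the $b_i$.

If $b\neq0$, use the oracle to locate $\lambda=\|b\|_\infty$ and to approximate $b/\lambda$ to polynomially many bits by binary search. Simultaneous Diophantine approximation [14] gives an integer $1\le q\le2^{m^2}(4N)^m$ and an integer vector $v$ with $\|qb/\lambda-v\|_\infty\le1/(2N)$. Put $b'=qb-\lambda v$. For each $y$ as above, $y\cdot b$ has the sign of $y\cdot v$ if that is nonzero, and the sign of $y\cdot b'$ otherwise.

The vector $b'$ has smaller support than $b$, and its entries are integer combinations of the $b_i$. Iterating gives vectors $v_1,\dots,v_r$ with $r\le m$, and all coefficients keep polynomial length. For an integer $K>2N\max_j\|v_j\|_\infty$, the vector $\sum_jK^{r-j}v_j$ has the required signs. Linear programming now decides (4).

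*Reduction from POW.* Take a template of width at least three. Fixing its other arguments suitably gives labels $\xi_1\xi_2\xi_3=k$ for all rational $k\in[0,1]$. Given $a_i$ and $b_i$, put $o=1/\prod_i a_i$ and $d=\log(|\xi|/o)$. With $k=o^3$, construction (3) adds and halves $d$-values. It is satisfiable with positive $\xi$'s whenever all intended values have $|d|\le\sum_i\log a_i$.

Known tuples supply the values $\pm\log a_i$. Choose $n$ with all $|b_i|<2^n$. Repeated halving and addition produce a tuple with $d=2^{-n}\sum_ib_i\log a_i$, and all partial sums stay in range. Finally, add the label $\xi\cdot\eta\cdot1=o$ on this tuple and a fresh one. It can be met exactly when $d\ge0$. ∎

## 6. Hard Instances

Throughout this section, $\Gamma$ is connected and has a link.

**Gadgets.** A *gadget* is an instance with designated unknown tuples. It *defines* a set $S$ if projection onto these tuples maps its solution set bijectively onto $S$. Solution sets are compact, so this bijection is a homeomorphism. When combining gadgets, we keep their auxiliary tuples disjoint.

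We call a rational number in $(0,1)\setminus\{\frac12\}$ *regular*. A *rational interval* is a closed interval with rational endpoints, possibly a single point.

### 6.1 Chains and Intervals

A *walk* is a sequence of links, each starting at the type where the previous one ends. Its maps are the compositions of maps of its links.

**Lemma 6.** *Let $e_1,\dots,e_r$ be a walk and let $o_0,\dots,o_r$ be regular. Each $e_s$ has a map that sends $o_{s-1}$ to $o_s$, with rational parameters and with $c$ in the open unit cube. The same holds for $o_0=1/2$ if $e_1$ is not a parity link.*

*Proof.* The polynomials $Ao_{s-1}+C$ and $Ao_s+B$ in $c$ are nonzero. For flat links this is immediate, and for curved links it follows from (2). Choose a rational $c$ in the open cube where neither vanishes, and put $l=f(o_{s-1},o_s)$. Then
$$A(D-l)-BC=-(Ao_{s-1}+C)(Ao_s+B)\ne0.\qquad∎$$

Placing these $r$ labels on tuples $x_0,\dots,x_r$, with known tuples for the values $c$, gives a *chain*. Every solution of the chain satisfies $x_s=g_s(x_{s-1})$ for all $s$. Conversely, every $x_0$ near $o_0$ extends to a solution. Both facts survive small rational changes of the parameters. The labels remain in $[0,1]$, since they remain values of $f$ on the unit cube.

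**Lemma 7.**

*(a) For every type and every sufficiently short rational interval $J\subset(0,1)\setminus\{\frac12\}$, either $J$ or $J\cup(1-J)$ is definable. At the source of a parity link, $J\cup(1-J)$ is definable.*

*(b) Suppose $\Gamma$ has no marking. For every type, every regular point has a neighborhood in which all rational intervals are definable.*

*Proof.* (a) Take a link from the given type. If it is flat, fix a rational $c$ in the cube with $BC\ne0$. For a fresh $y\in[0,1]$, the labels $f(x,y)=f(r,0)$ and $f(x,y)=f(r,1)$ each confine $x$ to an interval of length $|C/B|$. One has $r$ as its left endpoint and the other as its right endpoint. Two such labels, one for each endpoint of $J$, define $J$.

If the link is curved, use (2) in normalized coordinates. For rational $0<r\le r'\le1$ and fresh $\eta,\xi'$, the labels $\xi\eta=r$ and $\xi'\eta=r/r'$ define $r\le|\xi|\le r'$. This is an interval for a conjunction, and an interval together with its mirror image for a parity.

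(b) If all maps of all links commuted with $x\mapsto1-x$, its fixed points $\{\frac12,\infty\}$ would form a marking. So for some link, $g(x)+g(1-x)-1$ is a nonzero rational function of $(c,l,x)$. By Lemma 6 and a small perturbation, this link has an admissible map $g$ and a regular point $x_0$ such that $g(x_0)$ is regular and $g(1-x_0)\ne1-g(x_0)$. Also $g(1-x_0)\ne g(x_0)$, since $g$ is injective.

For $J$ near $x_0$, impose $y=g(x)$. Apply (a) to $x$ with $J$ and to $y$ with $g(J)$. By continuity, no point of $1-J$ survives, so this defines $J$. Lemma 6 provides a chain from any regular point of any type to $x_0$, and intervals pull back along it. ∎

### 6.2 An Unknown Möbius Transformation

Fix a link from $\sigma$ with rational parameters and with $c$ in the open cube. Suppose its map $m$ sends a regular point $o$ into $(0,1)$. Let one parameter $\theta$, either the label or a coordinate of $c$, vary around its value $\theta^*$. Write $m_\theta$ for the resulting map, and assume $\partial_\theta m_\theta(o)\ne0$ at $\theta^*$.

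**Lemma 8.** *Suppose $\Gamma$ has no marking. There is a chain from $\sigma$ to $\sigma$ containing $m_{\theta_1},m_{\theta_2},m_{\theta_3}$, with all other parameters rational constants, whose map $\Phi_{\boldsymbol\theta}$ has the following property. For every sufficiently short closed interval $J$ with $\theta^*$ in its interior, there are an open interval $I\ni o$ and an open neighborhood $V$ of the identity in $\mathrm{PGL}_2(\mathbb R)$ such that:*

1. *for $\boldsymbol\theta\in J^3$, all factors are Möbius transformations, and every $x\in I$ stays in $(0,1)$ along the chain;*
2. *$\boldsymbol\theta\mapsto\Phi_{\boldsymbol\theta}$ is injective on $J^3$, and its image contains $V$.*

*Proof.* The curve $n_\theta=m^{-1}m_\theta$ passes through the identity at $\theta^*$. Its derivative there is a traceless $2\times2$ matrix $E$, and $E\neq0$ by the assumption on $m_\theta(o)$.

Let $G$ be the group of all maps of walks from $\sigma$ to $\sigma$, with arbitrary real parameters. Let $\mathcal U$ be the span of $\{g^{-1}Eg:g\in G\}$. We claim that $\mathcal U$ is the whole three-dimensional space of traceless matrices.

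The form $\operatorname{tr}(EE')$ on this space is nondegenerate and invariant under conjugation. If the claim fails, then $\mathcal U$ or $\mathcal U^\perp$ is a $G$-invariant line. A matrix spanning this line is not scalar, so it has one or two complex eigenlines. They form a $G$-invariant set $\Omega\subset\mathbb C\cup\{\infty\}$. Put $\Omega_\tau=g(\Omega)$ for any map $g$ of a walk from $\sigma$ to $\tau$. By invariance, this does not depend on $g$, and it is a marking. This contradiction proves the claim.

Hence three closed walks have maps $g_1,g_2,g_3$ for which the matrices $g_s^{-1}Eg_s$ are linearly independent. Their determinant is thus a nonzero rational function of the walks' parameters. By Lemma 6, the same walks have chains that fix $o$. Arbitrarily close to their parameters, we find rational parameters with nonzero determinant. With these, put
$$\Phi_{\boldsymbol\theta}=(g_3^{-1}n_{\theta_3}g_3)\,(g_2^{-1}n_{\theta_2}g_2)\,(g_1^{-1}n_{\theta_1}g_1).$$
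At $\boldsymbol\theta=(\theta^*,\theta^*,\theta^*)$, this map is the identity and $o$ stays in $(0,1)$ along the chain. Continuity gives the first property. The derivative in $\boldsymbol\theta$ is invertible there, so the inverse function theorem gives the second. ∎

### 6.3 Arithmetic

**Theorem 2.** *Let $\Gamma$ be connected and neither binary, monomial nor linear. Let $S=\{s\in\mathbb R^n:q_1(s)\ge0,\dots,q_k(s)\ge0\}$ be compact, where the $q_j$ are rational polynomials. Then, for some Möbius transformation $\mu$ with rational coefficients, a gadget on $n$ tuples of one type defines*
$$\{(\mu(s_1),\dots,\mu(s_n)):s\in S\}.$$
*In particular, its solution set is homeomorphic to $S$.*

*Proof.* By Lemma 2, there is no marking. Take a template with three learnable arguments. Choose a point with regular coordinates where the three corresponding partial derivatives are nonzero, and use the value of $f$ there as the label. Apply Lemma 8 to the link formed by the first two arguments, with the third argument as $\theta$. By Lemma 7(b), we may choose $J$ definable.

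*Applying one transformation to several points.* The parameters $\theta_1,\theta_2,\theta_3$ can now be unknown tuples confined to $J$. Given pairs $(a_1,b_1),\dots,(a_4,b_4)$ of tuples of type $\sigma$, join each $a_i$ to $b_i$ by its own copy of the chain. All four copies share $\boldsymbol\theta$. This gadget has three properties.

- In every solution, a single Möbius transformation sends each $a_i$ to $b_i$.
- If all $a_i$ lie in $I$ and a member of $V$ sends each $a_i$ to $b_i$, a solution exists.
- If $a_1,a_2,a_3$ have distinct values, the auxiliary values are unique. Indeed, three pairs determine the transformation, which determines $\boldsymbol\theta$ and then the chains.

No label contains two of the eight end tuples, so these may coincide.

*Coordinates.* Choose distinct regular points $e,e'\in I$, and put
$$h(x)=K\,\frac{x-e}{x-e'}.$$
For a large rational $K$, the points $h^{-1}(1)$ and $h^{-1}(2)$ lie in $I$, and the map $x\mapsto h^{-1}(h(x)+1)$ lies in $V$. From now on we describe tuples of type $\sigma$ by their $h$-values. Known tuples supply $0$, $1$, $2$, $\infty$, and all small rationals.

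Let $\mathcal G(U_0,U_1,Y,Z)$ be the gadget for the pairs
$$(\infty,\infty),\quad(0,U_0),\quad(1,U_1),\quad(Y,Z).$$
A Möbius transformation that fixes $\infty$ is affine. For finite $Y$, the gadget therefore enforces
$$Z=U_0+(U_1-U_0)\,Y.$$
Conversely, values satisfying this equation extend uniquely to a solution when $Y$ is near $0$ and $(U_0,U_1)$ is near $(0,1)$ or $(1,2)$.

*Addition and multiplication.* Fix a sufficiently small rational $0<\delta\le1$. By Lemma 7(b), all rational subintervals of $[-\delta,\delta]$ are definable. Confine $X,Y,Z$ to $[-\delta,\delta]$. The gadgets $\mathcal G(1,2,X,X')$ and $\mathcal G(1,2,Z,Z')$ produce $X'=X+1$ and $Z'=Z+1$. Then:

- $\mathcal G(X,X',Y,Z)$ defines $Z=X+Y$.
- $\mathcal G(0,X',Y,W)$ and $\mathcal G(Z,Z',Y,W)$ say that $(1+X)Y=W=Z+Y$. Together they define $Z=XY$.

*The set $S$.* Choose a rational $\rho>0$ with $\rho S\subseteq[-\delta,\delta]^n$. Multiply each polynomial $q_j(X/\rho)$ by a positive rational so that the absolute values of its coefficients sum to at most $\delta$. Confine $X_1,\dots,X_n$ to $[-\delta,\delta]$ and evaluate these polynomials term by term. All partial products and sums stay in $[-\delta,\delta]$ and are determined by $X$. Confine each result to $[0,\delta]$. This defines the required set, with $\mu(s)=h^{-1}(\rho s)$. ∎

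**Example 3.** A finite simplicial complex is described by $s\ge0$, $\sum_i s_i=1$, and $\prod_{i\in F}s_i=0$ for each non-face $F$. It is therefore homeomorphic to a solution set for the template $(x_1\lor x_2)\land y$ of Example 1. Likewise, for every real algebraic number $a$, some instance has a unique solution, one of whose probabilities generates the field $\mathbb Q(a)$. ⋄

### 6.4 Parity Gates and Approximation

A *clause gadget* defines $\{(b,a,a),(a,b,a),(a,a,b)\}$ on three tuples of one type, for some $a\ne b$.

**Lemma 9.** *If $\Gamma$ is linear with a gate of center $1/2$ and is not binary, it has a clause gadget.*

*Proof.* Take a template with three learnable arguments, and a point with regular coordinates where their partial derivatives are nonzero. Let $o_1,o_2,o_3$ be their coordinates. Fix all other arguments at this point, and use the value of $f$ there as the label.

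If one of the three arguments is a gate, then $l\ne\beta$, and we substitute $1/(u-z)$ as in Lemma 4. In either case, the label becomes $d_1(x_1)+d_2(x_2)+d_3(x_3)=0$, where the $d_i$ are rational Möbius transformations with $d_i(o_i)=0$. So (3) adds $d_1$-values of tuples near $o_1$.

The set $\Gamma$ has both a parity link and a flat link. On a walk that begins with the former and ends with the latter, let $e$ be the first non-parity link. Its source is also the source of a parity link. By Lemma 7(a), $\{r,1-r\}$ is definable there for regular $r$ arbitrarily close to $1/2$.

By Lemma 6, a chain beginning with $e$ sends $1/2$ to $o_1$ in the type of the first argument. Thus a two-point set $\{a,b\}$ arbitrarily close to $o_1$ is definable. Confine $x,y,w$ to this set. Two additions and one known tuple enforce
$$d_1(x)+d_1(y)+d_1(w)=2d_1(a)+d_1(b),$$
which holds exactly when one of the three tuples equals $b$. ∎

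**Lemma 10.** *If $\Gamma$ has a clause gadget, then for some $\gamma>0$ it is NP-hard to distinguish consistent instances from instances with $\mathit{MSE}\ge\gamma$ everywhere.*

*Proof.* Given a set of 1-in-3 clauses, use one tuple per variable and one gadget per clause. Satisfiable sets give consistent instances.

Round each designated probability to the nearer of $a$ and $b$, breaking ties toward $a$. Near a solution of the gadget, the rounded values satisfy the clause. So the assignments whose rounding violates the clause have a compact closure that contains no solution. On this closure, the gadget's squared errors sum to at least some $\eta>0$.

If the gadget has $k$ labels and every Boolean assignment violates a $\gamma_0$ fraction of the clauses, then $\mathit{MSE}\ge\gamma_0\eta/k$ everywhere. ∎

*Proof of Theorem 1.* The cases are exhaustive, and Section 4 showed that they are disjoint. Lemmas 3–5 give Cases 1 and 2 and membership in NP for Case 3. Lemmas 9 and 10 give the hardness claims of Case 3.

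In Case 4, apply the construction of Theorem 2, with $\rho=\delta/2$, to the systems of [1]. Each variable and equation needs a gadget of constant size, which proves $\exists\mathbb R$-hardness. Theorem 2 also provides a clause gadget, so Lemma 10 applies. For finite $\Gamma$, an instance is a polynomial system of polynomial size, which proves membership in $\exists\mathbb R$. ∎

## 7. Extensions & Applications

### 7.1 Gradient Descent

The algorithm of [7] descends the MSE in logit coordinates. Finite logits correspond to the open cube $(0,1)^{\mathcal T_l}$. Call $\Gamma$ *benign* if, for every instance with a solution in the open cube, every stationary point of the MSE in the open cube is a solution.

**Theorem 3.** *A connected set $\Gamma$ is benign if and only if it is monomial or linear and has no parity link. If it is neither monomial nor linear, then some instance with a unique solution, which lies in the open cube, has another local minimum there.*

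*Proof.* Suppose $\Gamma$ is monomial or linear and has no parity link. Then the centers can be taken in $\{0,1\}$. Use the coordinates $s_t$ of Lemma 5, or the coordinates $x$ and $w$ of Lemma 4. In both cases the open cube becomes a convex set.

Consider the segment from any point to a solution. Along it, each $P(\phi_i)$ is, up to an additive constant, a multiple of an exponential or a ratio of affine functions with nonvanishing denominator. So it is constant or has a nowhere vanishing derivative. Every nonzero squared error therefore has a negative derivative at the start of the segment, while zero errors stay zero. Hence only solutions are stationary.

If there is a parity link, the single label $(x\oplus y,\frac14)$, or its negated equivalent, has solutions in the open cube. The point $(\frac12,\frac12)$ is stationary and is not a solution.

Finally, suppose $\Gamma$ is neither monomial nor linear. Apply Lemma 8 to any link, with the label as $\theta$, and shrink $I$ so that $m(I)\subset(0,1)$. Choose distinct regular $a,b\in I$ and a non-identity $\Psi\in V$ that fixes both. Choose a rational $\boldsymbol\theta$ with $\Phi_{\boldsymbol\theta}$ close to $\Psi$. Append the same link with the rational label that sends $\Phi_{\boldsymbol\theta}(a)$ to $m(a)$, and then append $m^{-1}$.

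The resulting map is close to $\Psi$. It fixes $a$ and exactly one other point, which is near $b$. Identifying the ends of the chain gives a cycle with exactly two solutions, both in the open cube.

Take $N$ copies of the cycle's labels, and add one label that forces the initial tuple to equal $a$. The label of $m$ with a known second tuple does this. The instance now has a unique solution. Consider a small ball around the cycle's other solution. At its center, the sum of squared errors is at most one. On its boundary, the sum is at least $N\eta$ for some $\eta>0$ independent of $N$. For $N\eta>1$, the interior of the ball contains a local minimum. ∎

### 7.2 Deduction Rules

Declare each extensional relation to be deterministic, fixed (with known probabilities), or learnable. For a query $Q$, let $\Gamma(Q)$ be the set of lineage functions of its answers over all finite databases.

Consider safe, non-recursive Datalog programs with negation, without constants or arithmetic predicates. Call such a program *keyed* if it meets three conditions.

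1. Each learnable relation is unary, and their key domains are disjoint.
2. In each rule, all other atoms, including the head, have the same first variable. It ranges over a separate domain of answer identifiers, which is used in no other position. The output relation is unary.
3. Every variable of a rule occurs in a positive, non-learnable body atom.

The rule of Example 1 is keyed. Unions, self-joins and negation are all allowed.

**Corollary 1.** *For a keyed program $Q$, learning from labeled answers on one database is classified by applying Theorem 1 to the components of $\Gamma(Q)$. The upper bounds assume polynomial-time confidence computation for $Q$.*

*Proof.* Every such instance is an instance of $\mathrm{Learn}(\Gamma(Q))$, which gives the upper bounds.

By induction over the rules, the lineage of an answer depends only on the rows carrying its identifier and on the learnable tuples whose keys occur in those rows. To apply a template to given tuples, take a database that produces it. Rename the keys of its learnable arguments to those of the given tuples, and rename all other values to fresh ones. Give fixed arguments their required probabilities, and give irrelevant tuples probability one. The union of these databases realizes all labels. Each has constant size, since the lower bounds use finitely many templates. ∎

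### 7.3 Shared Parameters

Relational learning commonly ties the probabilities of many independent tuples to one parameter. In *learning with shared parameters*, each example consists of a database, an answer and a label. Each tuple of a learnable relation carries either a rational probability or the name of a parameter belonging to that relation. Names may repeat within and across examples.

**Corollary 2.** *For every query $Q$, learning with shared parameters is classified by applying Theorem 1 to the components of $\Gamma(Q)$. The upper bounds assume polynomial-time confidence computation for $Q$.*

*Proof.* For the lower bounds, use one example per label and one parameter per unknown tuple.

For the upper bounds, recover each label's polynomial first and then identify tied variables. In Lemma 3, a tie is the Möbius equation $y=x$. In Lemma 4, we collect terms. A gate is never tied to a non-gate, since their types differ. In Lemma 5, the sign system and the matrix $M$ count multiplicities. ∎

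**Proposition 1.** *Given a union of conjunctive queries $Q$, one can compute the components of $\Gamma(Q)$ and the case of Theorem 1 that applies to each.*

*Proof.* The identities of Lemma 1 are multilinear in $c$, so they can be checked at Boolean points. Hence the classification depends only on two kinds of facts:

- which types occur together among at most three learnable arguments of a template;
- which functions of two learnable arguments, of given types, arise by setting all other arguments to Boolean values.

Let every disjunct of $Q$ have at most $k$ atoms, and take a database that witnesses one such fact. The lineage is monotone, so each named argument lies in a minimal satisfying set. Keep one match of a disjunct for each of these sets. For a fact of the second kind, also keep one match for each of the at most four satisfying inputs. Delete all other tuples.

By monotonicity, the lineage still depends on the named arguments, and the two-argument restriction is unchanged. At most $6k$ tuples remain. It therefore suffices to inspect all databases of this size, up to renaming the values that do not occur in $Q$. ∎

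## 8. Conclusions

We classified the learning problem of [7] for all sets of lineage templates. Given polynomial-time marginals, and unless $\mathrm P=\mathrm{NP}$, consistent labels can be fitted efficiently to arbitrary precision exactly when every connected component is binary, monomial, or linear without a gate of center $1/2$. Outside the binary, monomial and linear families, labels express exact real arithmetic.

Three questions are left open by this paper. Exact learning for non-binary monomial templates is in P if and only if POW is. For programs that are not keyed, and without shared parameters, joins restrict how lineages overlap, so our lower bounds need not transfer. Finally, our proofs use one probability per tuple and do not cover blocks of mutually exclusive tuples.
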